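# Semismooth Flows and Newton–Steffensen Shooting for Subanalytic Evolution Variational Inequalities of Polyhedral Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the finite–dimensional inclusion $0\in\dot x+F(t,x)+G(t,x)$. Locally, $F$ is bounded, subanalytic and Lipschitz in $x$, and $G$ is the subdifferential of a polyhedral convex function composed with a subanalytic $C^{1,1}$ map that is a submersion in $x$. The map from the initial to the final state need not be subanalytic. We prove that it is nevertheless semismooth of positive order along every solution, without transversality or strict complementarity. Consequently, Newton–Steffensen shooting admits locally convergent iterates of order greater than one, under the Aubin property of the linearizations and a Hölder condition on the divided differences. For autonomous affine $F$ and a fixed polyhedral function on $\mathbb R^n$, the order of semismoothness is $1/n$, which is optimal for $n\ge2$. Examples show that positive order fails for a semialgebraic convex cone, and that directional differentiability fails for a semialgebraic maximal monotone $G$.

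**AMS (MOS) Subject Classification Codes:** 49J52, 49J40, 34A60, 65K15, 65L10, 32B20

**Key Words:** Evolution variational inequality, sweeping process, subanalytic function, semismoothness, shooting, Newton's method, Steffensen's method, Aubin property.

## 1. Introduction

This paper deals with Newton–type methods for variational inequalities that evolve in time. As an illustration, let $\mathcal K\subseteq\mathbb R^n$ be closed and convex, and look for an absolutely continuous $x:[0,T]\to\mathcal K$ such that

$$\langle\dot x(t)+F(t,x(t)),\,k-x(t)\rangle\ge0\quad\text{for all }k\in\mathcal K\text{ and almost all }t.\tag{1.1}$$

With $G$ the normal cone map of $\mathcal K$, this is a case of

$$0\in\dot x+F(t,x)+G(t,x).\tag{1.2}$$

Projected dynamical systems, sweeping processes and models of dry friction have this form.

Periodic regimes and other boundary value problems for (1.2) are computed by shooting. One writes the initial state as $\pi(p)$, denotes by $\Phi(p)$ the resulting state at time $T$, and solves

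$$0\in\Theta(p)+H(p)+\mathcal R(p),\qquad\Theta(p)=B(p,\Phi(p)).\tag{1.3}$$

The maps $B$, $H$ and the set–valued map $\mathcal R$ express the boundary conditions. For inclusions with these three terms, Argyros and Hilout [1] proposed the Newton–Steffensen method

$$0\in\Theta(p_k)+H(p_k)+\big(A_k+[g_1(p_k),g_2(p_k);H]\big)(p_{k+1}-p_k)+\mathcal R(p_{k+1}).\tag{1.4}$$

Here $A_k$ belongs to the Clarke Jacobian $\partial^\circ\Theta(p_k)$ and $[\cdot,\cdot\,;H]$ is a divided difference. Their analysis rests on a theorem of Bolte, Daniilidis and Lewis [3]: if $\Theta$ is Lipschitz and subanalytic near $p^\star$, then for some $\gamma>0$ and all $p$ near $p^\star$,

$$\|\Theta(p)-\Theta(p^\star)-A(p-p^\star)\|\le C\|p-p^\star\|^{1+\gamma},\qquad A\in\partial^\circ\Theta(p).\tag{1.5}$$

A Lipschitz map satisfying (1.5) is called *semismooth of order $\gamma$* at $p^\star$.

The paper [1] also imposes a Lipschitz condition on $\partial^\circ\Theta$. This forces differentiability at $p^\star$, and is known to be dispensable [9]. The serious restriction is subanalyticity, because integration destroys it. For $\dot x_1=1$, $\dot x_2=0$, $\dot x_3=(x_1^2+x_2^2)^{1/2}$ and $x(0)=(0,p,0)$, the value $x_3(1)$ contains the term $-\frac12p^2\log|p|$. So [3] does not apply to shooting, and the question is whether (1.5) survives.

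In the case $G=\{0\}$, Pang and Stewart [19] proved that a semismooth right–hand side has a semismooth flow. This gives (1.5) with $o(\|p-p^\star\|)$ on the right.

In the case $G\ne\{0\}$, the velocity jumps, and the existence of directional derivatives is already delicate.

- Flows are piecewise differentiable when all switching surfaces are crossed transversally [7]. Particular tangencies are analysed in [2].
- The scalar play and stop operators are Newton differentiable [5].
- Reflection maps have directional derivatives under conditions on the reflection matrix [17] or on the boundary behaviour of the path [16].
- Brokate and Christof [6] showed that the stop operator of a full–dimensional polyhedron is pointwise directionally differentiable, at all continuous inputs of bounded variation, if and only if the polyhedron is non–obtuse.

Here we prove (1.5) for the flow along *every* solution, when $F$ is bounded, subanalytic and Lipschitz in $x$, and $G$ is of polyhedral type in the sense of $(\mathcal H2)$ below. This covers all convex polyhedra, obtuse or not. It also covers moving, possibly nonconvex, sets given by analytic inequalities with independent active gradients. The solution may touch several constraints at once, with any orders of tangency. We know of no earlier proof even of directional differentiability in this generality.

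The idea is that a perturbation of size $r$ feels a contact of order $m$ during a time of order $r^{1/m}$. Each instant is therefore surrounded by finitely many time layers. In each layer the problem is almost invariant under a joint dilation of space and time. Comparing two perturbed solutions through these dilations shows that the flow is almost positively homogeneous, which is what (1.5) expresses.

Section 2 recalls the tools. The main theorem is proved in Section 3 and applied to method (1.4) in Section 4. Section 5 gives the optimal order for affine data and examples on the role of the hypotheses.

## 2. Background material

We use the Euclidean norm. We write $\mathbb B_r(x)$ for the closed ball, $\mathbb B_r=\mathbb B_r(0)$, and $e(X,Y)=\sup_{x\in X}\operatorname{dist}(x,Y)$. The letter $C$ denotes constants that may change from line to line. Solutions of differential inclusions are absolutely continuous and satisfy the inclusion almost everywhere.

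**Definition 1.** A set–valued map $\Gamma$ is pseudo–Lipschitz (has the Aubin property) around a point $(\bar y,\bar p)$ of its graph, with modulus $\mathsf M>0$, if for some $a>0$
$$e(\Gamma(y)\cap\mathbb B_a(\bar p),\Gamma(\tilde y))\le\mathsf M\|y-\tilde y\|\quad\text{for all }y,\tilde y\text{ near }\bar y.$$

**Lemma 2** ([12]). *Let $\phi:\mathbb R^N\rightrightarrows\mathbb R^N$ have closed values and let $0\le\theta<1$. Suppose that $\operatorname{dist}(\bar p,\phi(\bar p))<(1-\theta)r$ and that $e(\phi(p)\cap\mathbb B_r(\bar p),\phi(\tilde p))\le\theta\|p-\tilde p\|$ on $\mathbb B_r(\bar p)$. Then $\phi$ has a fixed point in $\mathbb B_r(\bar p)$.*

*Subanalytic* means globally subanalytic. For bounded maps, the two usual notions agree after shrinking the domain to a smaller box. We use the standard properties of this class [14]: stability under first–order definitions, definable choice, generic smoothness, and piecewise monotonicity in one variable, with uniform bounds on the number of pieces in families. We call $f(t,x)$ *admissible* if it is bounded, subanalytic, and Lipschitz in $x$ uniformly in $t$.

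**Lemma 3.**

1. ([14]) *The germs at $0^+$ of subanalytic functions of one variable are the convergent Puiseux series $\sum_{i\ge i_0}c_it^{i/q}$. In particular, primitives of bounded subanalytic germs are subanalytic.*
2. ([13]) *For each subanalytic function there are finitely many terms such that, at each point, it equals one of them. Terms are built from constants and coordinates by sums, products, reciprocals, roots, and functions analytic near a cube $[-1,1]^k$ and restricted to it. Each operation has value $0$ outside its domain.*
3. ([15]) *Let $\Sigma\subseteq\mathbb R\times\mathbb R^n$ be subanalytic, with fibres $\Sigma_t$ of empty interior. Then $\Sigma$ is covered by finitely many sets, each of the form $x_n=h(t,x_1,\dots,x_{n-1})$ in suitable orthonormal coordinates of $\mathbb R^n$. Here $h$ is subanalytic, and Lipschitz on $\mathbb R^{n-1}$ uniformly in $t$.*
4. ([3]) *A Lipschitz subanalytic map on an open set is semismooth of some positive order at each point.*

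Item 3 is the decomposition into L–regular cells with parameters, followed by McShane's extension formula.

A *polyhedral* function is a proper convex function $\sigma$ whose epigraph is a polyhedron. It is Lipschitz on its closed domain, with a constant $L_\sigma$ that is zero for indicator functions. It has finitely many distinct subdifferentials. If $y\in\operatorname{dom}\sigma$ and $d$ is small, then

$$\partial\sigma(y+d)=\partial[\sigma'(y;\cdot)](d)\subseteq\partial\sigma(y).\tag{2.1}$$

Along an absolutely continuous curve $u$ in the domain, almost everywhere, $\frac d{dt}\sigma(u)=\langle\zeta,\dot u\rangle$ for all $\zeta\in\partial\sigma(u)$. If $\sigma$ is sublinear, then $\partial\sigma(\lambda y)=\partial\sigma(y)$ for $\lambda>0$, and $\langle\zeta,y\rangle=\sigma(y)$ for $\zeta\in\partial\sigma(y)$.

We shall prove (1.5) in a form that contains no derivatives.

**Definition 4.** A map $\Phi$ on a set $X$ is *conical of order $\gamma>0$* at $x^\star\in X$ if

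$$\big\|\Phi(x)-\Phi(x^\star)-\lambda(\Phi(\tilde x)-\Phi(x^\star))\big\|\le C\|x-x^\star-\lambda(\tilde x-x^\star)\|+C(1-\lambda)r^{1+\gamma}\tag{2.2}$$

for all small $r>0$, all $x,\tilde x\in X\cap\mathbb B_r(x^\star)$ and all $\lambda\in[\frac12,1]$.

The choice $\lambda=1$ shows that $\Phi$ is Lipschitz near $x^\star$. It follows that a composition of conical maps is conical, with the smaller of the two orders.

**Lemma 5.** *A map $\Phi$ that is Lipschitz on a neighborhood of $x^\star$ is conical of order $\gamma$ at $x^\star$ if and only if it is semismooth of order $\gamma$ there. In that case it is directionally differentiable at $x^\star$, and*

$$\Phi(x^\star+d)=\Phi(x^\star)+\Phi'(x^\star;d)+O(\|d\|^{1+\gamma}).\tag{2.3}$$

*Proof.* Take $x^\star=0$ and $\Phi(0)=0$. Assume (2.2), and let $\Phi$ be differentiable at $\tilde x$. Put $x=\lambda\tilde x$ and $r=\|\tilde x\|$, divide by $1-\lambda$, and let $\lambda\uparrow1$. This gives (1.5) for $A=\nabla\Phi(\tilde x)$. The inequality passes to limits and convex hulls.

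Conversely, assume (1.5). For almost all $s\in(0,1]$ we have $\frac d{ds}\Phi(sx)\in\partial^\circ\Phi(sx)x$ by [10]. Hence
$$\Big\|\frac d{ds}\frac{\Phi(sx)}s\Big\|\le Cs^{\gamma-1}\|x\|^{1+\gamma}.$$
Integration over $(0,1]$ gives (2.3). Integration over $[\lambda,1]$, with the Lipschitz property, gives (2.2). □

## 3. Semismoothness of the flow of (1.2)

**Theorem 6.** *Let $x^\star$ be a solution of (1.2) on $[0,T]$. Assume that each point $(t,x^\star(t))$ has a neighborhood in $[0,T]\times\mathbb R^n$ on which:*

$(\mathcal H1)$ *$F$ is bounded, subanalytic, and Lipschitz in $x$ uniformly in $t$;*

$(\mathcal H2)$ *$G(t,x)=\nabla_x\psi(t,x)^{\mathsf T}\,\partial\vartheta(\psi(t,x))$, where $\vartheta$ is polyhedral, $\psi$ is subanalytic and $C^{1,1}$ on an open subset of $\mathbb R^{1+n}$, and $\nabla_x\psi$ is surjective.*

*Let $\pi$ be a Lipschitz subanalytic map from a neighborhood of $p^\star\in\mathbb R^N$ into $\operatorname{dom}G(0,\cdot)$, with $\pi(p^\star)=x^\star(0)$.*

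*Then, for $p$ near $p^\star$, (1.2) has a unique solution on $[0,T]$ starting at $\pi(p)$. Its final value $\Phi(p)$ is Lipschitz near $p^\star$ and directionally differentiable at $p^\star$. Moreover, there are $\gamma>0$ and $C$ such that, for $p$ near $p^\star$,*

$$\|\Phi(p)-\Phi(p^\star)-A(p-p^\star)\|\le C\|p-p^\star\|^{1+\gamma}\quad\text{for all }A\in\partial^\circ\Phi(p).\tag{3.1}$$

**Remark 7.** The choice $\psi(t,x)=x$ gives all polyhedra and all polyhedral friction potentials. For a moving set $\{x:\psi_i(t,x)\le0\}$, let $\psi$ list the active constraints and let $\vartheta$ be the indicator of the nonpositive orthant. Parameters on which $F$ depends in a Lipschitz subanalytic way can be added as constant states.

The case $\vartheta=0$ contains the differential variational inequalities
$$\dot x=f(t,x,u),\qquad 0\in\Pi(t,x,u)+N_{\mathcal K}(u),$$
where $f,\Pi$ are Lipschitz and subanalytic, $\Pi$ is uniformly strongly monotone in $u$, and $\mathcal K$ is any nonempty closed convex subanalytic set. Indeed, $u$ is then a Lipschitz subanalytic function of $(t,x)$.

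We first put (1.2) in a local form. Fix $\bar t\in[0,T]$ and translate it to $0$. Complete $\psi$ by linear functions of $x$, and normalize by an affine map. This gives subanalytic $C^{1,1}$ coordinates $x=\phi(t,z)$ with $\phi(0,0)=x^\star(\bar t)$ and $\nabla_z\phi(0,0)=I$. Multiply (1.2) by $\nabla_z\phi^{\mathsf T}$ and use (2.1). Near the origin we obtain

$$M(t,z)\dot z\in f(t,z)-\partial\sigma(z).\tag{3.2}$$

Here $\sigma$ is polyhedral and sublinear, and $f=-\nabla_z\phi^{\mathsf T}(\partial_t\phi+F)$ is admissible. The matrix $M=\nabla_z\phi^{\mathsf T}\nabla_z\phi$ is Lipschitz and subanalytic, with $M(0,0)=I$ and $\frac12I\le M\le2I$. The solution $x^\star$ becomes $z^\star$, with $z^\star(0)=0$.

**Lemma 8.** *Let $\sigma$ be polyhedral. On a bounded interval, let $M\dot u\in b-\partial\sigma(u)$ and $\hat M\dot{\hat u}\in\hat b-\partial\sigma(\hat u)$, where $M(t)$ is symmetric and $\frac12I\le M\le2I$.*

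1. *We have $\|\dot u\|\le2(\|b\|+L_\sigma)$ almost everywhere.*
2. *Suppose that $M$ is $C_0$–Lipschitz in $t$ and that $\|b-\hat b\|+\|M-\hat M\|\,\|\dot{\hat u}\|\le C_0\|u-\hat u\|+q(t)$, with $q\ge0$ integrable. Then, for $t_1<t_2$,*
$$\|(u-\hat u)(t_2)\|\le C\Big(\|(u-\hat u)(t_1)\|+\int_{t_1}^{t_2}q\Big),$$
*where $C$ depends only on $C_0$ and on a bound for the length of the interval.*

*Proof.* Item 1 follows from $\langle M\dot u,\dot u\rangle=\langle b,\dot u\rangle-\frac d{dt}\sigma(u)$. For $y=u-\hat u$, monotonicity of $\partial\sigma$ gives $\langle M\dot y,y\rangle\le(C_0\|y\|+q)\|y\|$. Now apply Gronwall's lemma to $\langle My,y\rangle^{1/2}$. □

Thus solutions of (3.2) have bounded speed, are unique forward in time, and depend in a Lipschitz way on their initial value. Local existence from points of $\operatorname{dom}\sigma$ follows by the usual regularization [4]. Replace $\sigma$ by its Moreau envelope and multiply by $\dot z$ to bound $\dot z$ in $L^2$. Then pass to the limit, uniformly in $z$ and weakly in $\dot z$, using maximal monotonicity.

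Now cover the graph of $x^\star$ by finitely many charts. We obtain flow maps $S_t$, $0\le t\le T$, which are defined and uniformly Lipschitz near the initial point of $x^\star$, relative to $\operatorname{dom}G(0,\cdot)$.

The next two lemmas serve to describe the single solution $z^\star$. They are related to the finiteness of switchings in piecewise analytic systems [18, 20]. The first proof ends with the classical Briot–Bouquet argument.

**Lemma 9.** *If $f$ is admissible on $(0,\delta)\times\mathbb B_\rho$, then the solution of $\dot x=f(t,x)$, $x(0)=0$, is subanalytic for small $t\ge0$.*

*Proof.* Extend $f$ to all $x$ by composing with the projection onto $\mathbb B_\rho$. We use induction on $n$, the case $n=0$ being trivial. Call a function $a(t)$ *flat* if $\liminf_{t\downarrow0}t^{-k}|a(t)|=0$ for every $k$.

*Case 1: $\operatorname{dist}(x(t),\Sigma_t)$ is flat for some subanalytic $\Sigma\subset\mathbb R^{1+n}$ with empty interior.*

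For small $t>0$ the fibres $\Sigma_t$ have empty interior. By Lemma 3(3), in suitable coordinates $x=(x',x_n)$, the function $a(t)=x_n(t)-h(t,x'(t))$ is flat, where $h$ is subanalytic and Lipschitz in $x'$. In particular $h(t,0)\to0$.

Let $w$ solve $\dot w=(f_1,\dots,f_{n-1})(t,w,h(t,w))$, $w(0)=0$. By induction, $\tilde x=(w,h(t,w))$ is subanalytic. So is
$$D(t)=\int_0^tf_n(s,\tilde x(s))\,ds-\tilde x_n(t).$$
Since $D(0^+)=0$, the function $|D|$ is nondecreasing for small $t$. We have
$$x(t)-\tilde x(t)=\int_0^t\big(f(s,x)-f(s,\tilde x)\big)\,ds+D(t)e_n.$$
Gronwall's lemma gives $x-\tilde x=De_n+O(t|D|)$, and hence $a=D\,(1+O(t))$. So $D$ is a flat Puiseux series. Therefore $D=0$ and $x=\tilde x$.

*Case 2: there is no such $\Sigma$.*

The Picard iterates $y_0=0$, $y_{k+1}(t)=\int_0^tf(s,y_k)\,ds$ are subanalytic germs, and $x-y_k=O(t^{k+1})$. Call a function $\varphi(t,y)$ *regular* if, for some integers $k,i\ge0$ and $q\ge1$,

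$$\varphi(t,y_k(t)+t^kz)=t^{-i}U(t^{1/q},z)\quad\text{for small }t>0\text{ and small }z,\tag{3.3}$$

with $U$ analytic at $(0,0)$. The substitution $z=t^{-k}(y_l-y_k)+t^{l-k}\tilde z$ gives such a formula for every $l>k$. Hence sums and products of regular functions are regular. If the right side of (3.3) is bounded, it is analytic in $(t^{1/q},z)$.

We claim that if $U\not\equiv0$, then for large $l$, after enlarging $q$,

$$\varphi(t,y_l+t^lz)=t^\alpha\,\tilde U(t^{1/q},z),\qquad\alpha\in\mathbb Q,\quad\tilde U\text{ analytic},\quad\tilde U(0,0)\ne0.\tag{3.4}$$

Let $Z_t$ be the zero set of $U(t^{1/q},\cdot)$ in a small ball $\mathbb B_\varepsilon$. By the assumption of Case 2, the point $t^{-k}(x-y_k)$ has distance at least $t^j$ from $Z_t$, for some $j$ and small $t$. The minimum of $|U(t^{1/q},\cdot)|$ on the compact set $\{z\in\mathbb B_\varepsilon:\operatorname{dist}(z,Z_t)\ge t^j\}$ is a positive subanalytic function of $t$. Hence $|\varphi(t,x(t))|$ is bounded below by a power of $t$. On the other hand, uniformly for bounded $z$,
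$$\varphi(t,y_l+t^lz)-\varphi(t,x(t))=O(t^{l-k-i}).$$
For large $l$, the left side of (3.4) is therefore uniformly equivalent to the leading term of the Puiseux series $\varphi(t,y_l(t))$. This proves (3.4).

By (3.4), reciprocals and roots of regular functions are regular, and a regular function has constant sign in the $l$–th chart for large $l$. Given regular $\varphi_1,\dots,\varphi_j$, apply this to the functions $\varphi_\nu\pm1$. The vector $(\varphi_\nu)$ then stays either outside the cube $[-1,1]^j$ or inside it, and in the latter case it is analytic in $(t^{1/q},z)$. So restricted analytic functions preserve regularity, and all terms are regular.

Consider the finitely many sets on which a component of $f$ equals a term, as in Lemma 3(2). Their boundaries have empty interior. For some $j$, the connected tube $\{\|y-x(t)\|<t^j,\ 0<t<\varepsilon\}$ therefore misses these boundaries. Each component of $f$ equals a single term on this tube, so $f$ is regular.

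Take $k$ large. Since $\dot y_k=f(t,y_{k-1})$, the function $t^{-k}\big(f(t,y_k+t^kz)-\dot y_k\big)$ is bounded. It therefore equals $W(t^{1/q},z)$ with $W$ analytic at the origin. The curve $y_k+t^kY(t^{1/q})$ solves our initial value problem if
$$Y(s)=q\,s^q\int_0^1\theta^{\,q(k+1)-1}\,W(\theta s,Y(\theta s))\,d\theta.$$
The right side is a contraction on the holomorphic maps from a small disc into a small closed ball that are real on the real axis. It has a fixed point, and uniqueness for the differential equation completes the proof. □

The second lemma combines finite identification at weak sharp minima [8] with the decrease of the least–norm subgradient along subgradient flows [4]. Write $I_\delta$ for one of the intervals $[0,\delta]$ and $[-\delta,0]$, and let $\pm$ be the sign of its nonzero elements.

**Lemma 10.** *Let $\chi$ be polyhedral and sublinear, and consider*

$$\frac{du}{d\tau}\in a(\tau)-\partial\chi(u).\tag{3.5}$$

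1. *Let $v$ be such that $\ell=\chi+\langle v,\cdot\rangle$ satisfies $\ell\ge0$ and $\ell(\pm v)=0$. There are $\varepsilon,\kappa>0$ with the following property. If $u$ solves (3.5) on an interval where $\pm\tau>0$, $\|a\|\le\varepsilon$ and $\|u-\tau v\|\le\varepsilon|\tau|$, then $\partial\ell(u)\subseteq v^\perp$ there, and $\frac d{d\tau}\ell(u)\le-\kappa$ almost everywhere on $\{\ell(u)>0\}$.*
2. *Let $u$ solve (3.5) on $I_\delta$, with $u(0)=0$ and $a(\tau)\to0$ as $\tau\to0$. Then there is $v$ as in item 1 such that $u=\tau v+o(\tau)$ and $\ell(u(\tau))=0$ for small $\tau$.*

*Proof.* 1. By (2.1), $\partial\ell(u)=\partial\ell(u/|\tau|)\subseteq\partial\ell(\pm v)\subseteq v^\perp$. The finitely many closed sets $\partial\ell(y)$ with $\ell(y)>0$ do not contain $0$, so their elements have norm at least some $\kappa_0>0$. Write $du/d\tau=a+v-\zeta$ with $\zeta\in\partial\ell(u)$. If $\varepsilon\le\kappa_0/2$ and $\ell(u)>0$, then
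$$\frac d{d\tau}\ell(u)=\langle\zeta,a\rangle-\|\zeta\|^2\le-\kappa_0^2/2.$$

2. First let $I_\delta=[0,\delta]$, and let $-v$ be the element of least norm of $\partial\chi(0)$. Then $\ell\ge0$ and $\chi(v)=-\|v\|^2$, so $\ell(v)=0$. Thus $\tau v$ solves (3.5) with $a=0$, and monotonicity gives

$$\|u(\tau)-\tau v\|\le\int_0^\tau\|a\|.\tag{3.6}$$

By item 1, $\ell(u)=0$ and $0\in\partial\ell(u)\subseteq v^\perp$ as long as $\|a\|\le\varepsilon$. In particular, $-v$ remains the element of least norm of $\partial\chi(u(\tau))$.

Now let $I_\delta=[-\delta,0]$, and let $-V(\tau)$ be the element of least norm of $\partial\chi(u(\tau))$. At a time $\tau_1<0$, apply the preceding argument to $u(\tau_1+\cdot)-u(\tau_1)$ and $\chi'(u(\tau_1);\cdot)$. There are finitely many such functions, so one $\varepsilon$ serves for all of them. Hence, for all $\tau_1$ near $0$, $V$ equals $V(\tau_1)$ on a right neighborhood of $\tau_1$.

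By (2.1), $\|V(\tau)\|\ge\|V(\tau_1)\|$ for $\tau$ near $\tau_1$, with equality only if $V(\tau)=V(\tau_1)$. So $\|V\|$ is nonincreasing near $0$. It takes finitely many values, and is thus constant on some interval $(-\delta',0)$. There $V$ is locally constant, hence equal to a fixed $v$.

It follows that $\ell\ge0$ and $\ell(u)=0$. Estimate (3.6), applied at each $\tau_1$, gives $\|du/d\tau-v\|\le\|a\|$ almost everywhere. So $u=\tau v+o(\tau)$. Finally $\ell(-v)=0$, since $\{\ell=0\}$ is a closed cone. □

We now construct the time layers. Fix one side of $\bar t$ within $[0,T]$, and a small interval $I_{\delta_0}$ on that side. A solution $z$ of (3.2) on $I_{\delta_0}$ is called *$r$–close* if $\|z-z^\star\|\le r$ there. We use the convention $|t|^\infty=0$.

**Proposition 11.** *There exist $\delta,R>0$, an integer $J\ge1$, exponents $1=m_0<\dots<m_{J-1}<m_J=\infty$ (rational for $j<J$), Lipschitz subanalytic curves $w_j$ with $w_j(0)=0$, and inclusions*

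$$M(t,w_j(t)+u)\,\dot u\in f_j(t,u)-\partial\sigma_j(u),\qquad 0\le j\le J,\tag{$\mathcal E_j$}$$

*with the following properties.*

1. *We have $w_0=0$, and $(\mathcal E_0)$ is (3.2). For $j\ge1$, $\sigma_j$ is the indicator of a polyhedral convex cone $K_j$. Each $f_j$ is admissible, and $f_j(t,0)=O(|t|^{m_j-1})$.*
2. *The curve $u_j^\star=z^\star-w_j$ solves $(\mathcal E_j)$ on $I_\delta$, and $u_j^\star=O(|t|^{m_j})$. In particular, $z^\star=w_J$ is subanalytic on $I_\delta$.*
3. *If $r$ is small, $z$ is $r$–close and $j\ge1$, then $z-w_j$ solves $(\mathcal E_j)$ for $t\in I_\delta$ with $|t|\ge s_j:=R\,r^{1/m_{j-1}}$.*

*Proof.* By Lemma 8(1), item 1 implies that solutions of $(\mathcal E_j)$ satisfy

$$\|\dot u\|\le C(|t|^{m_j-1}+\|u\|).\tag{3.7}$$

The bound on $u_j^\star$ thus follows from Gronwall's lemma, once $u^\star_j$ is known to solve $(\mathcal E_j)$.

Suppose that level $j$ has been constructed, with $m=m_j<\infty$ and $f_j(t,0)=|t|^{m-1}(c_j+o(1))$. This holds for $j=0$, where $c_0$ may be zero. We construct level $j+1$, decreasing $\delta$ and increasing $R$ when needed.

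*Step 1: identification of a face.* Put $\tau=\pm|t|^m/m$ and $\chi=\sigma_j-\langle c_j,\cdot\rangle$. Either $m=1$ or $\partial\sigma_j$ is cone–valued, so $|t|^{m-1}\partial\sigma_j=\partial\sigma_j$ for $t\ne0$. Hence a solution of $(\mathcal E_j)$ satisfies (3.5) with
$$a=|t|^{1-m}f_j(t,u)-c_j+(I-M)\frac{du}{d\tau}.$$
By (3.7), $a\to0$ as $t\to0$, uniformly under a bound $\|u\|\le C|\tau|$. Lemma 10(2), applied to $u_j^\star$, provides $v$ and
$$\ell=\sigma_j-\langle\zeta_j,\cdot\rangle,\qquad\zeta_j=c_j-v.$$
For small $t\ne0$, the curve $u=u_j^\star$ satisfies

$$\ell(u)=0,\qquad\partial\ell(u)\subseteq v^\perp.\tag{3.8}$$

Now let $u=z-w_j$ with $z$ an $r$–close solution, and consider the range $|\tau|\ge2r/\varepsilon$, $|t|\le\delta$. For small $r$, $u$ solves $(\mathcal E_j)$ on this range, because $m_j>m_{j-1}$ if $j\ge1$. If $\delta$ is small, the hypotheses of Lemma 10(1) hold there. Also $\ell(u)\le L_\ell\|u-u^\star_j\|\le Cr$. So (3.8) holds on this range, except on an initial segment of $\tau$–length at most $Cr/\kappa$. We remove that segment by increasing $R$ if $t>0$, and by halving $\delta$ if $t<0$. Thus (3.8) holds for $Rr^{1/m}\le|t|\le\delta$.

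*Step 2: the next inclusion.* Let $K_{j+1}=\{\ell=0\}+\mathbb Rv$. Under (3.8), each element of $\partial\ell(u)$ is orthogonal to $u$ and $v$, and is nonpositive on $\{\ell=0\}$. It therefore lies in $N_{K_{j+1}}(u)$, and

$$M\dot u\in f_j(t,u)-|t|^{m-1}\zeta_j-N_{K_{j+1}}(u).\tag{3.9}$$

Let $E_{j+1}=K_{j+1}\cap(-K_{j+1})$, a subspace containing $v$. Let $P_{j+1}$ be the orthogonal projection onto $\operatorname{span}K_{j+1}$. Define $w(t)\in E_{j+1}$ by $w(0)=0$ and
$$M(t,w_j+w)\dot w-f_j(t,w)+|t|^{m-1}\zeta_j\ \perp\ E_{j+1}.$$
Since $M$ is positive definite, this is a differential equation in $E_{j+1}$ with admissible right side. By Lemma 9, with time reversed if necessary, $w$ is subanalytic. Moreover $w=O(|t|^m)$ and $\dot w=|t|^{m-1}(v+o(1))$. Put $w_{j+1}=w_j+w$ and

$$f_{j+1}(t,y)=P_{j+1}\big[f_j(t,w+y)-|t|^{m-1}\zeta_j-M(t,w_{j+1}+y)\dot w\big].\tag{3.10}$$

We have $N_{K_{j+1}}(u)=N_{K_{j+1}}(u-w)$, and this cone is invariant under addition of vectors orthogonal to $K_{j+1}$. So (3.9) implies that $u-w$ solves $(\mathcal E_{j+1})$.

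By construction, $f_{j+1}(t,0)$ belongs to $\operatorname{span}K_{j+1}\cap E_{j+1}^\perp$ and is $o(|t|^{m-1})$. If it vanishes for small $t$, we set $J=j+1$. Otherwise its leading Puiseux term defines a rational $m_{j+1}>m$ and a nonzero $c_{j+1}\in\operatorname{span}K_{j+1}\cap E_{j+1}^\perp$.

*Step 3: termination.* Let $j\ge1$. Then $\zeta_j$ is nonpositive on $K_j$, $\pm v\in K_j\cap\zeta_j^\perp$, and $K_{j+1}=(K_j\cap\zeta_j^\perp)+\mathbb Rv$. Hence

$$E_j\subseteq E_{j+1},\qquad\operatorname{span}K_{j+1}\subseteq\operatorname{span}K_j\cap\zeta_j^\perp.\tag{3.11}$$

Note that $\zeta_j=c_j-v\in\operatorname{span}K_j$. If $\zeta_j\ne0$, the span becomes smaller. If $\zeta_j=0$, then $v=c_j\notin E_j$, and $E_{j+1}$ is larger than $E_j$. So $\dim K_j-\dim E_j$ decreases strictly, and the construction stops. □

The next lemma controls the nonsmooth term $f_j$ under dilations. The proof of (3.13) uses a selection argument familiar from [11].

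**Lemma 12.** *Let $h$ be admissible on $(0,\delta)\times\mathbb B_\rho$, with $h(t,0)=0$. There is $\gamma_0\in(0,1]$ such that, for small $r$, $\lambda\in[\frac12,1]$, $\mu\in[1,2]$ and $0<s<\delta/2$,*

$$\int_0^\delta\sup_{\|d\|\le r}\|h(t,\lambda d)-\lambda h(t,d)\|\,dt\le C(1-\lambda)r^{1+\gamma_0},\tag{3.12}$$

$$\int_0^s\sup_{\|d\|\le r}\|h(\mu t,d)-h(t,d)\|\,dt\le C(\mu-1)\,s\,r.\tag{3.13}$$

*Proof.* Let $L$ be the Lipschitz constant, and put
$$\omega(t,r)=\sup\Big\{\frac{\|h(t,\lambda d)-\lambda h(t,d)\|}{(1-\lambda)\|d\|}:\ 0<\|d\|\le r,\ \tfrac12\le\lambda<1\Big\}.$$
This function is subanalytic and at most $2L$. By Lemmas 3(4) and 5, it tends to $0$ with $r$ for each $t$. So $\int\omega\,dt\to0$.

Let $\alpha(r)$ be the infimum of those $\varepsilon>0$ for which $\{t:\omega(t,r)>\varepsilon\}$ contains no interval of length $\varepsilon$. Then $\alpha$ is subanalytic and $\alpha^2\le\int\omega\,dt$. By Lemma 3(1), $\alpha(r)\le Cr^{\gamma_0}$ for some $\gamma_0\in(0,1]$. The sets $\{t:\omega>\varepsilon\}$ have a uniformly bounded number of components, so $\int\omega\,dt\le C\alpha(r)$. This proves (3.12).

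Let $\Omega$ be an open dense subanalytic set on which $h$ is $C^1$. Its fibre $\Omega_t$ is dense except at finitely many times. At all other times, every $h(\cdot,d)$ is continuous, by density and the Lipschitz property. At these times put
$$\Lambda_r(t)=\sup\{\|\partial_th(t,d)\|:\ d\in\Omega_t\cap\mathbb B_r\}.$$
For $k>0$, choose $d(t)\in\Omega_t\cap\mathbb B_r$, subanalytically in $(t,r,k)$, with $\|\partial_th(t,d(t))\|\ge\frac12\min\{\Lambda_r(t),k\}$. Except at finitely many $t$,
$$\|\partial_th(t,d(t))\|\le\Big\|\frac d{dt}h(t,d(t))\Big\|+L\|\dot d(t)\|.$$
The coordinates of $d(t)$ and $h(t,d(t))$ are $O(r)$, and have a number of monotone pieces bounded independently of $r$ and $k$. Integrating and letting $k\to\infty$ gives $\int\Lambda_r\le Cr$.

Between exceptional times, $\|h(t_2,d)-h(t_1,d)\|\le\int_{t_1}^{t_2}\Lambda_r$ for a dense set of $d\in\mathbb B_r$, and hence for all of them. Each exceptional time adds at most $4Lr$ to the variation. So $t\mapsto h(t,\cdot)$ has total variation at most $Cr$ in the supremum norm over $\mathbb B_r$. Since $0\le\mu t-t\le(\mu-1)s$, (3.13) follows. □

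We can now carry inequality (2.2) through the layers.

**Proposition 13.** *There is $\gamma>0$ with the following property. Let $\delta>0$ be sufficiently small, and let $t_-<t_+$ be the endpoints of $I_\delta$. For small $r$, let $z,\tilde z$ be $r$–close, and put $d=z-z^\star$, $\tilde d=\tilde z-z^\star$. Then, for $\lambda\in[\frac12,1]$,*

$$\|d(t_+)-\lambda\tilde d(t_+)\|\le C\|d(t_-)-\lambda\tilde d(t_-)\|+C(1-\lambda)r^{1+\gamma},\tag{3.14}$$

*with $C$ independent of $r,\lambda,z,\tilde z$.*

*Proof.* Put
$$b_j(t)=f_j(t,u_j^\star(t)),\qquad h_j(t,y)=f_j(t,u_j^\star(t)+y)-b_j(t).$$
These maps are subanalytic by Proposition 11. Let $\gamma_0$ be an exponent in Lemma 12 valid for all $h_j$.

For $j<J$, the functions $|t|^{-m_j}u_j^\star$ and $|t|^{1-m_j}b_j$ are bounded Puiseux series. Choose $\beta\in(0,1]$ such that their derivatives are $O(|t|^{\beta-1})$ and $m_{j+1}-m_j\ge\beta$. Set

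$$\gamma=\min\{\gamma_0,\ \beta/m_{J-1}\},\qquad\eta=1-\lambda.\tag{3.15}$$

With $s_0=0$ and $s_{J+1}=\delta$, the $j$–th layer is $\{t\in I_\delta:s_j\le|t|\le s_{j+1}\}$. We take $r$ so small that $2s_J<\delta$. On the $j$–th layer define
$$D_j(t)=d(t)-\lambda\tilde d(\mu_jt),\qquad\mu_j=\lambda^{-1/m_j}.$$
Thus $\mu_J=1$ and $1\le\mu_j\le1+2\eta$. We claim that, for $t_1<t_2$ in this layer,

$$\|D_j(t_2)\|\le C\|D_j(t_1)\|+C\eta\,r^{1+\gamma}.\tag{3.16}$$

*Step 1: the layers $j<J$.* We drop the index $j$, and note that $|t|\le Rr^{1/m}$ on the layer. Put $\tilde d_\mu(t)=\tilde d(\mu t)$ and
$$u(t)=u^\star(t)+d(t),\qquad\hat u(t)=\lambda\big(u^\star(\mu t)+\tilde d_\mu(t)\big).$$
If $j=0$, then $\lambda\mu=1$. If $j\ge1$, then $\partial\sigma_j$ is cone–valued. In both cases $\lambda\mu\,\partial\sigma_j=\partial\sigma_j$. So Proposition 11(3) gives

$$\begin{aligned}M\dot u&\in b(t)+h(t,d)-\partial\sigma_j(u),\\ \hat M\dot{\hat u}&\in\lambda\mu\,b(\mu t)+\lambda\mu\,h(\mu t,\tilde d_\mu)-\partial\sigma_j(\hat u),\end{aligned}\tag{3.17}$$

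where $M=M(t,z(t))$ and $\hat M=M(\mu t,\tilde z(\mu t))$. Since $\lambda\mu^m=1$, the leading Puiseux terms cancel:
$$\|u^\star(t)-\lambda u^\star(\mu t)\|\le C\eta|t|^{m+\beta},\qquad\|b(t)-\lambda\mu\,b(\mu t)\|\le C\eta|t|^{m-1+\beta}.$$
The second bound has integral at most $C\eta r^{1+\gamma}$ over the layer. The first gives

$$\|D-(u-\hat u)\|\le C\eta\,r^{1+\gamma}.\tag{3.18}$$

Next, write

$$\begin{aligned}h(t,d)-\lambda\mu\,h(\mu t,\tilde d_\mu)={}&\big[h(t,d)-h(t,\lambda\tilde d_\mu)\big]+\big[h(t,\lambda\tilde d_\mu)-\lambda h(t,\tilde d_\mu)\big]\\&+\lambda\big[h(t,\tilde d_\mu)-h(\mu t,\tilde d_\mu)\big]+\lambda(1-\mu)h(\mu t,\tilde d_\mu).\end{aligned}\tag{3.19}$$

The first term has norm at most $C\|D\|$. The norms of the other three have integrals at most $C\eta r^{1+\gamma}$, by (3.12), (3.13) and $\|h\|\le Cr$ respectively.

For the matrices, the identity $z(t)-\tilde z(\mu t)=z^\star(t)-z^\star(\mu t)+D-\eta\tilde d_\mu$ gives
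$$\|M-\hat M\|\le C\big(\|D\|+\eta|t|+\eta r\big).$$
By (3.7), $\|\dot{\hat u}\|\le C(|t|^{m-1}+r)$. This is bounded, and its integral over the layer is at most $Cr$. Hence $\|M-\hat M\|\,\|\dot{\hat u}\|$ is at most $C\|D\|$ plus a function with integral at most $C\eta r^{1+1/m}$.

In view of (3.18), Lemma 8(2) applies to (3.17) with $\int q\le C\eta r^{1+\gamma}$. Using (3.18) once more, we obtain (3.16).

*Step 2: the layer $j=J$.* Here $u^\star=0$, $b=0$ and $\mu=1$. The inclusions (3.17) still hold, and $D=u-\hat u$. Only the first two terms of (3.19) remain. Also $\|\dot{\hat u}\|\le Cr$ and $\|M-\hat M\|\le C(\|D\|+\eta r)$. So (3.12) and Lemma 8(2) give (3.16).

*Step 3: the junctions.* Let $1\le j\le J$. For $s_j\le|t|\le2s_j$, both $\tilde z-w_j$ and $z^\star-w_j$ solve $(\mathcal E_j)$. By (3.7), $\|\dot{\tilde d}\|\le C(s_j^{m_j-1}+r)$ there. At $|t|=s_j$ we therefore have
$$\|D_{j-1}(t)-D_j(t)\|\le\|\tilde d(\mu_{j-1}t)-\tilde d(\mu_jt)\|\le C\eta\,(s_j^{m_j}+rs_j)\le C\eta\,r^{1+\gamma}.$$
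The last inequality uses $s_j=Rr^{1/m_{j-1}}$ and $m_j\ge m_{j-1}+\beta$.

Finally, $D_0(0)=d(0)-\lambda\tilde d(0)$ and $D_J=d-\lambda\tilde d$. Passing through the $J+1$ layers in increasing order of time gives (3.14). □

*Proof of Theorem 6.* Existence, uniqueness and Lipschitz dependence were shown after Lemma 8. Let $\mathcal T$ be the set of $t\in[0,T]$ for which $S_t$ is conical of some positive order at $x^\star(0)$. Clearly $0\in\mathcal T$.

The coordinate maps $\phi(t,\cdot)$ and their inverses are $C^{1,1}$, hence conical of order $1$. Solutions starting within $r$ of $x^\star(0)$ are $Cr$–close in each chart. Proposition 13, applied to the right and to the left of $\bar t$, therefore shows:

- if $\bar t\in\mathcal T$ and $\bar t<T$, then $\mathcal T$ contains a right neighborhood of $\bar t$;
- if $\bar t>0$ and $[0,\bar t)\subseteq\mathcal T$, then $\bar t\in\mathcal T$.

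Hence $\mathcal T=[0,T]$. By Lemmas 3(4) and 5, $\pi$ is conical of positive order at $p^\star$. So is $\Phi=S_T\circ\pi$, and Lemma 5 completes the proof. □

## 4. Local convergence of method (1.4)

Once Theorem 6 is available, the convergence proof follows a known pattern [1, 9]. No differentiability of $\Theta$ at the solution is needed.

**Theorem 14.** *Let the hypotheses of Theorem 6 hold, and let $p^\star$ solve (1.3). Let $B$ be Lipschitz and subanalytic near $(p^\star,\Phi(p^\star))$, and let $\mathcal R:\mathbb R^N\rightrightarrows\mathbb R^N$ have closed graph. Assume, for $p,\tilde p$ near $p^\star$:*

$(\mathcal P0)$ *$\|g_i(p)-p^\star\|\le\alpha\|p-p^\star\|$ for $i=1,2$ and some constant $\alpha$;*

$(\mathcal P1)$ *$[p,\tilde p;H](p-\tilde p)=H(p)-H(\tilde p)$ and, for some $\nu>0$ and $s\in(0,1]$,*
$$\|[p,\tilde p;H]-[p^\star,p^\star;H]\|\le\nu\big(\|p-p^\star\|^s+\|\tilde p-p^\star\|^s\big);$$

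$(\mathcal P2)$ *for each $L$ in $\mathcal L=\partial^\circ\Theta(p^\star)+[p^\star,p^\star;H]$, the inverse of*
$$Q_L(p)=\Theta(p^\star)+H(p^\star)+L(p-p^\star)+\mathcal R(p)$$
*is pseudo–Lipschitz around $(0,p^\star)$.*

*Then there are $\gamma,\delta,C>0$ such that, for each $p_0\in\mathbb B_\delta(p^\star)$ and any choices $A_k\in\partial^\circ\Theta(p_k)$, the iterates of (1.4) can be chosen to converge to $p^\star$ with*

$$\|p_{k+1}-p^\star\|\le C\|p_k-p^\star\|^{1+\gamma}.\tag{4.1}$$

*If $\mathcal R=\{0\}$, the matrices $A_k$ determine the iterates uniquely.*

*Proof.* As a composition of conical maps, $\Theta$ satisfies (1.5) with some $\gamma\in(0,s]$.

Fix $L\in\mathcal L$, with modulus $\mathsf M$ in $(\mathcal P2)$. Let $\|\tilde L-L\|\le1/(2\mathsf M)$ and let $y\ne0$ be small. Lemma 2 applies to
$$p\mapsto Q_L^{-1}\big(y-(\tilde L-L)(p-p^\star)\big)$$
with $\theta=\frac12$ and $r=3\mathsf M\|y\|$. It gives a solution of $y\in Q_{\tilde L}(p)$ in $\mathbb B_r(p^\star)$. For $y=0$, the point $p^\star$ is a solution. Since $\mathcal L$ is compact, it follows that for all $\tilde L$ near $\mathcal L$ and all small $y$, the inclusion $y\in Q_{\tilde L}(p)$ has a solution with $\|p-p^\star\|\le C\|y\|$.

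If $p_k$ is near $p^\star$, then $L_k=A_k+[g_1(p_k),g_2(p_k);H]$ is near $\mathcal L$, by upper semicontinuity of the Clarke Jacobian. Inclusion (1.4) reads $y_k\in Q_{L_k}(p_{k+1})$, where
$$y_k=\Theta(p^\star)+H(p^\star)-\Theta(p_k)-H(p_k)+L_k(p_k-p^\star).$$
By (1.5), $(\mathcal P0)$ and $(\mathcal P1)$, we have $\|y_k\|\le C\|p_k-p^\star\|^{1+\gamma}$. This gives (4.1), and convergence follows if $C\delta^\gamma<1$. If $\mathcal R=\{0\}$, then $(\mathcal P2)$ says that the matrices in $\mathcal L$ are invertible, so the $L_k$ are invertible too. □

For dissipative periodic problems, $(\mathcal P2)$ holds automatically.

**Corollary 15.** *Let $G$ be the subdifferential of a polyhedral function, or the normal cone map of a nonempty closed convex set satisfying $(\mathcal H2)$ at each of its points. Let $F$ satisfy $(\mathcal H1)$ near every point, and be Lipschitz and strongly monotone in $x$, uniformly in $t$. Let $\pi$ be the projection onto $\operatorname{dom}G$.*

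*Then (1.2) has a unique solution with $x(0)=x(T)=:p^\star$. The iteration*
$$p_{k+1}=p_k-(I-A_k)^{-1}(p_k-\Phi(p_k)),\qquad A_k\in\partial^\circ\Phi(p_k),$$
*converges locally to $p^\star$ and satisfies (4.1) for some $\gamma>0$.*

*Proof.* Solutions exist on $[0,T]$ by [4], and strong monotonicity makes $\Phi$ a strict contraction of $\mathbb R^n$. So $\Phi$ has a unique fixed point, and all its Clarke Jacobians have norm less than $1$. Apply Theorem 14 with $B(p,x)=p-x$, $H=0$ and $\mathcal R=\{0\}$. □

## 5. An explicit order and the limits of the hypotheses

In Theorem 6, the exponent depends on the data and on the solution. For affine data it can be chosen to depend on the dimension only.

**Theorem 16.** *In Theorem 6, let $F$ be affine and independent of $t$, let $G=\partial\vartheta$ with $\vartheta$ polyhedral on $\mathbb R^n$, and let $\pi$ be piecewise affine. Then (3.1) holds with $\gamma=1/n$. For each $n\ge2$, no larger exponent is valid for all such problems.*

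*Proof.* The chart is a translation, so $M=I$ and $f$ is affine and autonomous. By (3.10), (3.11) and induction, for $j\ge1$ we have $w_j(t)\in E_j$ and
$$f_j(t,y)=P_j\big[f(w_j+y)-\zeta_0\big]-\dot w_j.$$
Since $f_j(t,0)\perp E_j$, the derivative $\dot w_j$ is the projection of $f(w_j)-\zeta_0$ onto $E_j$. Thus $(w_j,1)$ solves an autonomous linear system of dimension $\dim E_j+1$, and $f_j(t,0)$ is a linear function of $(w_j,1)$.

For $1\le j<J$, this function is not identically zero, so $\dim E_j\le n-1$. By the Cayley–Hamilton theorem, its order of vanishing $m_j-1$ is an integer at most $\dim E_j$. Hence $m_j\le n$.

All $u_j^\star=w_J-w_j$ and $b_j$ are analytic, so we may take $\beta=1$. The maps $h_j$ are linear, so we may take $\gamma_0=1$. By (3.15), Proposition 13 holds with $\gamma=1/n$ at every instant. The proof of Theorem 6 now applies with this fixed order, since a piecewise affine map is conical of order $1$.

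For optimality, consider
$$\dot x_1=1+x_n,\qquad\dot x_i=x_{i-1}\quad(1<i<n),\qquad\dot x_n\in-x_{n-1}-N_{\mathbb R_+}(x_n),$$
with $x(0)=re_n$ and small $r\ge0$. Then $0\le x_n\le r$, so $x_{n-1}$ lies between $t^{n-1}/(n-1)!$ and $(1+r)t^{n-1}/(n-1)!$. Also $x_n=(r-\int_0^tx_{n-1})_+$. Therefore
$$x_1(1)-1=\int_0^1x_n\,dt\asymp r^{1+1/n}.$$
With $\pi(p)=p_+e_n$, estimate (2.3), and hence (3.1), fails for every $\gamma>1/n$. □

The following examples have $T=1$ and $\pi(p)=p_+\xi$ for a fixed vector $\xi$. In each of them (2.3), and hence (3.1), fails at $p^\star=0$ for every $\gamma>0$.

**Example 17** (smoothness of $F$ cannot replace subanalyticity). Let
$$\dot x_1\in-t^{-2}e^{-1/t}-N_{\mathbb R_+}(x_1),\qquad\dot x_2=x_1,\qquad x(0)=(r,0).$$
Then $x_2(1)=\int_0^1(r-e^{-1/t})_+\,dt\asymp r/\log(1/r)$.

**Example 18** (a semialgebraic convex cone). Consider (1.1) with the constant map $F=-c$, $c=(1,0,-1,0)$, on the geometric mean cone
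$$\mathcal K=\{x\in\mathbb R^4:\ x_1,x_2,x_3\ge0,\ |x_4|^3\le x_1x_2x_3\}.$$
The solution starting at $0$ is $te_1$. Let $x(t)$ start at the boundary point $\xi=(2,1,\frac12,1)$. Since the flow is nonexpansive, $\|x(t)-te_1\|\le\frac52$.

As long as the coordinates are positive and $x_3<x_1$, the solution slides on the boundary according to
$$\dot x=c+\kappa\,\mathbf n,\qquad\mathbf n=\Big(\frac1{x_1},\frac1{x_2},\frac1{x_3},-\frac3{x_4}\Big),\qquad\kappa=\frac{1/x_3-1/x_1}{\|\mathbf n\|^2}>0.$$
During this motion $x_1\ge2+t$, $x_2\ge1$, $x_4\le1$ and $x_3=x_4^3/(x_1x_2)\le x_4/2$. Hence $\kappa\asymp x_3$, and
$$\frac d{dt}\frac1{x_4}=\frac{3\kappa}{x_4^3}\asymp\frac1{2+t}.$$
So the sliding never ends, and $x_4(t)\asymp1/\log(2+t)$. By homogeneity, $\Phi(r)=r\,x(1/r)$. Its fourth coordinate is therefore of exact order $r/\log(1/r)$.

**Example 19** (a semialgebraic maximal monotone operator). On $\mathbb C=\mathbb R^2$ let
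$$g(u)=\frac{|u|^2u}{(1+|u|^2)^{3/2}}+\frac{iu}{1+|u|^2}.$$
Put $\rho=|u|$. In the polar frame, the symmetric part of $\nabla g$ has diagonal entries $3\rho^2(1+\rho^2)^{-5/2}$ and $\rho^2(1+\rho^2)^{-3/2}$, and off–diagonal entry $-\rho^2(1+\rho^2)^{-2}$. So $g$ is monotone. Both $g(u)$ and $\nabla g(u)u$ are bounded.

For $x=(s,y)\in\mathbb R\times\mathbb C$, put $G_0(x)=(0,s\,g(y/s^2))$ if $s>0$, and $G_0(x)=0$ otherwise. This map is continuous, monotone in $y$, and $L$–Lipschitz in $s$ for some $L$. Hence $G(x)=G_0(x)+Lx$ is maximal monotone and semialgebraic. With $F(x)=-Lx-(1,0)$ and $x(0)=(0,r)$, inclusion (1.2) becomes
$$s=t,\qquad\dot y=-t\,g(y/t^2),\qquad y(0)=r.$$
For $r=0$ the solution is $y=0$. For $r>0$ it is $y(t)=rY(t/\sqrt r)$, where $Y$ is the solution with $Y(0)=1$. We have
$$-\min\{t,\ |Y|^3t^{-5}\}\le\frac d{dt}|Y|\le0,\qquad\frac d{dt}\arg Y=-\frac1{t\,(1+|Y|^2t^{-4})}.$$
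So $|Y|$ has a positive limit at infinity, while $\arg Y\to-\infty$. The quotient $y(1)/r=Y(r^{-1/2})$ has no limit as $r\downarrow0$. Thus $\Phi$ is not directionally differentiable at $0$.

## Conclusion

Under $(\mathcal H1)$ and $(\mathcal H2)$, the estimate of Bolte, Daniilidis and Lewis passes from the data of an evolution variational inequality to its flow, although subanalyticity does not. At a solution satisfying the hypotheses of Theorem 14, Newton–Steffensen shooting therefore has local order greater than one, whatever the tangencies of the trajectory. Examples 18 and 19 show that subanalyticity of $G$ cannot replace its polyhedral structure.

We have not given a formula for the Clarke Jacobian of the flow. We also leave open whether the flow of (1.1), with Lipschitz subanalytic $F$, is semismooth without any order on every closed convex subanalytic set.

## References

[1] I.K. Argyros, S. Hilout, *Newton–Steffensen–type method for perturbed nonsmooth subanalytic variational inequalities*, Punjab Univ. J. Math., **45** (2013), 63–75.

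[2] M. di Bernardo, C.J. Budd, A.R. Champneys, P. Kowalczyk, *Piecewise–smooth dynamical systems: theory and applications*, Springer, London, 2008.

[3] J. Bolte, A. Daniilidis, A. Lewis, *Tame functions are semismooth*, Math. Program., Ser. B, **117** (2009), 5–19.

[4] H. Brezis, *Opérateurs maximaux monotones et semi–groupes de contractions dans les espaces de Hilbert*, North–Holland, Amsterdam, 1973.

[5] M. Brokate, *Newton and Bouligand derivatives of the scalar play and stop operator*, Math. Model. Nat. Phenom., **15** (2020).

[6] M. Brokate, C. Christof, *Directional differentiability for solution operators of sweeping processes with convex polyhedral admissible sets*, preprint.

[7] S.A. Burden, S.S. Sastry, D.E. Koditschek, S. Revzen, *Event–selected vector field discontinuities yield piecewise–differentiable flows*, SIAM J. Appl. Dyn. Syst., **15** (2016), 1227–1267.

[8] J.V. Burke, M.C. Ferris, *Weak sharp minima in mathematical programming*, SIAM J. Control Optim., **31** (1993), 1340–1359.

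[9] R. Cibulka, A.L. Dontchev, M.H. Geoffroy, *Inexact Newton methods and Dennis–Moré theorems for nonsmooth generalized equations*, SIAM J. Control Optim., **53** (2015), 1003–1019.

[10] F.H. Clarke, *Optimization and nonsmooth analysis*, Wiley, New York, 1983.

[11] A. Daniilidis, D. Drusvyatskiy, *Sweeping by a tame process*, Ann. Inst. Fourier, **67** (2017); arXiv:1412.8581.

[12] A.L. Dontchev, W.W. Hager, *An inverse mapping theorem for set–valued maps*, Proc. Amer. Math. Soc., **121** (1994), 481–489.

[13] L. van den Dries, A. Macintyre, D. Marker, *The elementary theory of restricted analytic fields with exponentiation*, Ann. of Math., **140** (1994), 183–205.

[14] L. van den Dries, C. Miller, *Geometric categories and o–minimal structures*, Duke Math. J., **84** (1996), 497–540.

[15] K. Kurdyka, A. Parusiński, *Quasi–convex decomposition in o–minimal structures. Application to the gradient conjecture*, Adv. Stud. Pure Math., **43** (2006), 137–177.

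[16] D. Lipshutz, K. Ramanan, *On directional derivatives of Skorokhod maps in convex polyhedral domains*, Ann. Appl. Probab., **28** (2018), 688–750.

[17] A. Mandelbaum, K. Ramanan, *Directional derivatives of oblique reflection maps*, Math. Oper. Res., **35** (2010), 527–558.

[18] J.–S. Pang, J. Shen, *Strongly regular differential variational systems*, IEEE Trans. Automat. Control, **52** (2007), 242–255.

[19] J.–S. Pang, D.E. Stewart, *Solution dependence on initial conditions in differential variational inequalities*, Math. Program., Ser. B, **116** (2009), 429–460.

[20] H.J. Sussmann, *Bounds on the number of switchings for trajectories of piecewise analytic vector fields*, J. Differential Equations, **43** (1982), 399–418.
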